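# Cubic retractions for Riemannian trust-region methods, with applications to the eigenvalue and singular value decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far a smooth retraction, fixed before the data are known, can raise the order of the Riemannian trust-region method at nondegenerate minima, when the model is the Taylor polynomial of the pulled-back cost. An explicit retraction gives order three for the trace formulations of the symmetric eigenvalue and singular value decompositions, given sufficiently accurate inner solves. For nearest-point problems on a compact connected submanifold of Euclidean space, an order above three for all data is possible only on products of round spheres, and order three already forces every local minimum to be global. On hypersurfaces whose principal curvatures have constant multiplicities, order three is attainable exactly under the Dupin condition.

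**Key words.** Optimization on manifolds, trust-region, retraction, cubic convergence, symmetric eigenvalue problem, singular value decomposition, Dupin submanifold, taut submanifold.

## 1 Introduction

Many matrix decompositions amount to finding the point of a fixed compact manifold that lies nearest to a given matrix. For example, minimizing $\operatorname{trace}(Q^TAQN)$ over orthogonal $Q$ locates the matrix $QNQ^T$ nearest to $-A$, and thereby diagonalizes the symmetric matrix $A$. Absil, Baker and Gallivan [ABG04, ABG07] introduced the Riemannian trust-region method for problems of this kind. It pulls the cost back to a tangent space through a *retraction*, approximately minimizes a quadratic model there, and returns through the same retraction.

In that work the retraction is an inexpensive substitute for the exponential map, and the analysis shows that quadratic convergence survives the substitution. Cubic convergence is known in special situations, notably for the Rayleigh quotient on spheres and Grassmann manifolds [Smi94, AMS04]. For the trace function above, Smith [Smi94, Remark 4.11] obtained it when the diagonalized $A$ is a multiple of $N$, which presupposes knowledge of the spectrum. He also obtained it for Jacobi's off-diagonal cost, a different function. Manton [Man02, Man15] proposed tailoring parametrizations to a family of costs, and showed on a scalar family that cancelling the cubic Taylor term gives cubic convergence [Man15, Example 10]. To our knowledge, it has not been asked on which manifolds one retraction can achieve this cancellation for all data at once, nor whether a retraction can do better still.

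We address both questions for nearest-point problems. Orders refer to nondegenerate minima and to sufficiently accurate inner solves.

First, the cancellation is possible for the eigenvalue and singular value problems of [ABG04] (Theorem 3.1). In the eigenvalue case two changes suffice: the off-diagonal part of $Q^TAQ$ is multiplied by $2/3$ inside the Hessian, and the step receives a correction that costs one matrix product and does not involve $A$. Convergence is then cubic for every $A$ with simple spectrum. With the exponential map, the order is only two for generic $A$ of size at least three.

Second, three is the limit. A compact connected manifold admits a retraction of higher order for all data only if it is, up to a covering, a product of round spheres (Theorem 4.4). This is a global phenomenon. The proof uses a maximum principle on the critical manifolds of degenerate instances, and the statement is false without compactness.

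Third, order three has geometric content. For submanifolds with flat normal bundle and constant multiplicities, it is attainable exactly under the Dupin condition (Theorem 3.2). On a compact connected embedded manifold it rules out nonglobal local minima (Theorem 4.2).

These limits concern a single data-independent retraction, used for both the model and the update. They do not restrict methods built on higher derivatives of the cost, such as those of [GL26].

Section 2 expresses the order of convergence in terms of the retraction. Cubic retractions are constructed in Section 3, and the convergence results are proved in Section 4. Examples follow in Section 5 and conclusions in Section 6.

## 2 General theory

All manifolds and maps are $C^\infty$, and $\dim M\ge1$. A retraction is a map $R$ from $TM$ to $M$ with $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$. Only its values near the zero section affect orders of convergence. For a cost $f$, put $\hat f_x=f\circ R_x$. The model is that of [ABG04, (2)]:

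$$m_x(\eta)=f(x)+\mathrm D\hat f_x(0)[\eta]+\tfrac12\mathrm D^2\hat f_x(0)[\eta,\eta].\tag{1}$$

For $x$ near a nondegenerate critical point $v$, let $\eta_f(x)$ be the critical point of $m_x$. The *Newton map* is $\mathcal N_f(x)=R_x(\eta_f(x))$. It has *order $q$* at $v$ if
$$\operatorname{dist}(\mathcal N_f(x),v)=O(\operatorname{dist}(x,v)^q).$$
Since $\mathcal N_f$ is smooth, only integer orders need be considered.

The retraction defines a torsion-free affine connection $\nabla$, whose Christoffel symbols in a chart are $-\mathrm D^2R_x(0)$. In general this is not the Levi-Civita connection. Writing $\exp$ for its exponential map, we have
$$\nabla^2f(x)=\mathrm D^2\hat f_x(0),\qquad R_x(\eta)=\exp_x\big(\eta+\psi_x(\eta)+O(\|\eta\|^4)\big),$$
where $\psi_x$ is a homogeneous cubic map. In higher covariant derivatives, the newest derivative occupies the first slot. If $\mathcal R$ denotes the curvature of $\nabla$, then
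$$\nabla^3f(X,Y,Z)-\nabla^3f(Y,X,Z)=-\mathrm df(\mathcal R(X,Y)Z).\tag{2}$$

The link between third derivatives and cubic convergence in the next lemma is well known [Smi94, Man15]. We need one more term.

**Lemma 2.1.** *Let $v$ be a nondegenerate critical point of $f$, with Hessian form $h$. The Newton map has order 2 at $v$. It has order 3 if and only if $\nabla^3f(v)=0$, or equivalently $\mathrm D^3\hat f_v(0)=0$. It has order 4 if and only if, in addition,*
$$\nabla^4f(v)(u,u,u,Z)=3h(\psi_v(u),Z)\qquad\text{for all }u,Z\in T_vM.$$

*Proof.* Let $x=\exp_vu$, and identify $T_xM$ with $T_vM$ by parallel transport along this geodesic. With all derivatives on the right taken at $v$,
$$\begin{aligned}
\mathrm df(x)&=h(u,\cdot)+\tfrac12\nabla^3f(u,u,\cdot)+\tfrac16\nabla^4f(u,u,u,\cdot)+O(\|u\|^4),\\
\nabla^2f(x)&=h+\nabla^3f(u,\cdot,\cdot)+\tfrac12\nabla^4f(u,u,\cdot,\cdot)+O(\|u\|^3).
\end{aligned}$$
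Since $\exp_x(-u)=v$, the ideal step is $\eta_*=R_x^{-1}(v)=-u+\psi_v(u)+O(\|u\|^4)$. Hence
$$\begin{aligned}
\nabla^2f(x)(\eta_*-\eta_f(x),\cdot)&=\mathrm df(x)+\nabla^2f(x)(\eta_*,\cdot)\\
&=-\tfrac12\nabla^3f(u,u,\cdot)-\tfrac13\nabla^4f(u,u,u,\cdot)+h(\psi_v(u),\cdot)+O(\|u\|^4).
\end{aligned}$$
The norm of the left side is comparable to $\operatorname{dist}(\mathcal N_f(x),v)$. Finally, $\nabla^3f(v)$ is symmetric by (2), and it equals $\mathrm D^3\hat f_v(0)$ because $\mathrm df(v)=0$. ∎

Now let $\iota:M\to\mathbb E$ be an immersion into a Euclidean space, and regard tangent spaces as subspaces of $\mathbb E$. The costs of interest are
$$f_a(x)=\tfrac12\|\iota(x)-a\|^2,\qquad a\in\mathbb E.$$
When $\|\iota\|$ is constant, these are the linear costs up to additive constants.

**Definition 2.2 (rate of a retraction).** *The retraction $R$ has* rate $q$ *if, for every $a\in\mathbb E$, the Newton map of $f_a$ has order $q$ at every nondegenerate local minimum. A retraction of rate 3 is called* cubic.

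Let $F$ be the linear span of the constants, the coordinates of $\iota$, and $\|\iota\|^2$. Put $F_v=\{f\in F:\mathrm df(v)=0\}$. Define the $\mathbb E$-valued tensors
$$B=\nabla^2\iota=\Gamma+\mathrm{II},\qquad C=\nabla^3\iota .$$
Here $\Gamma$ is the tangential part of $B$, and the normal part $\mathrm{II}$ is the second fundamental form. The ordinary derivative in $\mathbb E$ of a tangent field is
$$\partial_XY=\nabla_XY+B(X,Y).$$
The tensor $C$ is symmetric in its last two arguments. We write $\bar\nabla\mathrm{II}$ for the usual Riemannian covariant derivative of $\mathrm{II}$, which is totally symmetric by the Codazzi equation.

**Proposition 2.3.** *The following are equivalent.*

1. *$R$ is cubic.*
2. *$C$ is tangent-valued, and $\nabla^3f=\mathrm df\circ C$ for all $f\in F$.*
3. *Every tangent vector $u$ satisfies*
$$\langle\Gamma(u,u),u\rangle=0,\qquad \bar\nabla\mathrm{II}(u,u,u)+3\,\mathrm{II}(u,\Gamma(u,u))=0.\tag{3}$$

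*A cubic retraction has rate 4 if and only if, for all $v$ and all $f\in F_v$, the Hessian form $h$ of $f$ at $v$ satisfies*
$$h(u,C(u,u,Z))=3h(\psi_v(u),Z)\qquad\text{for all }u,Z\in T_vM.\tag{4}$$

*Proof.* The space $F_v$ is spanned by the constants and the functions $f_{\iota(v)+\xi}$ with $\xi$ small and normal at $v$. Each of the latter has a nondegenerate local minimum at $v$. The conditions of Lemma 2.1 are linear in $f$, so statement 1 says that $\nabla^3f(v)=0$ for all $v$ and all $f\in F_v$.

Taking $f=\langle\xi,\iota\rangle$ then shows that $C$ is tangent-valued. For general $f\in F$, subtracting $\langle\operatorname{grad}f(v),\iota\rangle$ gives statement 2. The converse is immediate.

For statement 3, let $c(t)=\iota(\exp_vtu)$, so that $c''=B(c',c')$. The third derivative of $\frac12\|c(t)-c(0)\|^2$ at $0$ is $3\langle\Gamma(u,u),u\rangle$. The normal part of $c'''(0)=C(u,u,u)$ is the second expression in (3). Thus (3) also says that $\nabla^3f(v)=0$ on $F_v$.

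Differentiating the identity in statement 2 at a critical point gives
$$\nabla^4f(v)(X_1,X_2,X_3,X_4)=h(X_1,C(X_2,X_3,X_4)).\tag{5}$$
The last assertion now follows from Lemma 2.1 and linearity. ∎

We will often use the first condition in (3) in its polarized form,
$$\langle B(X,Y),Z\rangle+\langle B(Y,Z),X\rangle+\langle B(Z,X),Y\rangle=0.\tag{6}$$

## 3 Computing a cubic retraction

We begin with the manifolds of linear algebra. Let $G\subset O_m$ be a closed subgroup with Lie algebra $\mathfrak g$. Let $\mathbb E$ be a space of symmetric matrices, with the Frobenius inner product, that is invariant under conjugation by $G$ and satisfies $[\mathbb E,\mathbb E]\subset\mathfrak g$. Fix $N\in\mathbb E$ and let
$$M=\{QNQ^T:Q\in G\}.$$
The operator $L=[\,\cdot\,,N]$ is self-adjoint and maps each of $\mathfrak g$ and $\mathbb E$ into the other. So does its pseudo-inverse $L^+$. Every tangent vector at $QNQ^T$ has the form $Q[\Omega,N]Q^T$ for a unique $\Omega\in L\mathbb E$.

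**Theorem 3.1 (matrix orbits).** *The map that sends $Q[\Omega,N]Q^T$ to $Q_+NQ_+^T$, where*
$$Q_+=Q\,e^{\Omega+W},\qquad W=-\tfrac16L^+[\Omega,[\Omega,N]],\tag{7}$$
*is a cubic retraction on $M$.*

*Proof.* The map $\Omega\mapsto W$ is quadratic and commutes with conjugation by the stabilizer of $N$. So (7) does not depend on the representative $Q$, and it defines a retraction.

By equivariance it suffices to consider a cost $\langle A,\cdot\rangle$, with $A\in\mathbb E$, that is critical at $N$. Criticality means that $LA\perp\mathfrak g$, that is, $LA=0$. The cubic term of $\langle A,e^{\Omega+W}Ne^{-\Omega-W}\rangle$ is
$$\tfrac12\big\langle A,[\Omega,[W,N]]+[W,[\Omega,N]]\big\rangle+\tfrac16\big\langle A,[\Omega,[\Omega,[\Omega,N]]]\big\rangle .$$
By the Jacobi identity, the two brackets containing $W$ differ by $L[\Omega,W]$, which is orthogonal to $A$. The cubic term therefore equals
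$$-\big\langle[\Omega,A],\ LW+\tfrac16[\Omega,[\Omega,N]]\big\rangle .$$
The second factor lies in $\ker L$ by (7). Write $\Omega=LP$. Since $A$ commutes with $N$, the first factor is $L[P,A]$, which is orthogonal to $\ker L$. The cubic term vanishes, and Lemma 2.1 applies. ∎

Being cubic depends only on the derivatives of $R_x$ at $0$ up to order two. For the groups in Section 5, the matrix exponential in (7) may therefore be replaced by the Cayley transform.

Symmetry of $M$ is not essential. Suppose that the shape operators commute at each point, as they do for any hypersurface. Then the tangent space splits orthogonally as $D_1\oplus\dots\oplus D_\ell$, with
$$\mathrm{II}(u,u')=\sum_i\langle u_i,u_i'\rangle\,\nu_i\tag{8}$$
for distinct normal vectors $\nu_i$. If $\ell$ is constant, the $D_i$ and $\nu_i$ are locally smooth. One calls $M$ *Dupin* if $\bar\nabla\mathrm{II}(X,X,X)=0$ for all $i$ and all $X\in D_i$. For a hypersurface, this says that each principal curvature is constant in its own principal directions; see [Cec26] for a survey.

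**Theorem 3.2 (flat normal bundle).** *Suppose that (8) holds with $\ell$ constant. Then $M$ has a cubic retraction if and only if it is Dupin.*

*Proof.* For $X\in D_i$ we have $\mathrm{II}(X,\Gamma(X,X))=\langle X,\Gamma(X,X)\rangle\nu_i$. So (3) implies the Dupin condition.

Conversely, let $X\in D_i$, $Y\in D_j$, $Z\in D_l$ be local fields, and put $\tau=\bar\nabla\mathrm{II}(X,Y,Z)$. If $j\ne l$, differentiating $\mathrm{II}(Y,Z)=0$ gives $\tau=\langle\bar\nabla_XY,Z\rangle(\nu_j-\nu_l)$. By symmetry, $\tau$ is a multiple of every nonzero difference among $\nu_i,\nu_j,\nu_l$. If $i=j=l$, then $\tau=0$ by the Dupin condition.

Let $\bar\nu=(\nu_i+\nu_j+\nu_l)/3$ and define
$$\langle\Gamma(X,Y),Z\rangle=-\frac{\langle\tau,\nu_l-\bar\nu\rangle}{\|\nu_i-\bar\nu\|^2+\|\nu_j-\bar\nu\|^2+\|\nu_l-\bar\nu\|^2},$$
with the value $0$ if $i=j=l$. This is a smooth symmetric tensor on $M$, and its cyclic sum vanishes. When $\tau\neq0$, the three vectors $\nu_i-\bar\nu$, $\nu_j-\bar\nu$, $\nu_l-\bar\nu$ are multiples of $\tau$. Hence, in all cases,
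$$\mathrm{II}(\Gamma(X,Y),Z)+\mathrm{II}(\Gamma(Y,Z),X)+\mathrm{II}(\Gamma(Z,X),Y)=-\tau .$$
These two identities give (3). The retraction $R_x(\eta)=\mathrm{Exp}_x(\eta+\frac12\Gamma(\eta,\eta))$, where $\mathrm{Exp}$ is the Riemannian exponential, is therefore cubic. ∎

## 4 Convergence analysis

By RTR-tCG we mean Algorithms 1 and 2 of [ABG04], in any Riemannian metric, with the model (1) and the inner stopping rule
$$\|r_j\|\le\|r_0\|\min(\|r_0\|^\theta,\kappa),\qquad\theta>0,\quad0<\kappa<1.\tag{9}$$

### 4.1 Global properties

The global convergence theory of [ABG04, ABG07] does not require a second-order retraction, so the corrections of Section 3 are compatible with it. The existence of a cubic retraction also constrains the critical points that the method can approach.

**Lemma 4.1.** *Let $R$ be cubic and $f\in F$. Each component $\Sigma$ of the critical set of $f$ is a submanifold whose tangent space is the kernel of the Hessian; that is, $f$ is Morse–Bott. Moreover, $\nabla$-geodesics tangent to $\Sigma$ stay in $\Sigma$, and $\nabla^2f$ is parallel along $\Sigma$.*

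*Proof.* Let $v$ be critical, let $K$ be the kernel of the Hessian at $v$, and let $\gamma(t)=\exp_vtY$ with $Y\in K$. By Proposition 2.3, the covector $\alpha(t)=\mathrm df(\gamma(t))$ satisfies, in a parallel frame,
$$\alpha''=\alpha\circ C(\gamma',\gamma',\cdot),\qquad\alpha(0)=\alpha'(0)=0.$$
So $\alpha\equiv0$, and the critical set contains the image under $\exp_v$ of a small ball in $K$. By the implicit function theorem, the critical set near $v$ also lies in a submanifold of dimension $\dim K$. The two sets therefore agree near $v$. Finally, $\nabla^3f=\mathrm df\circ C$ vanishes on $\Sigma$. ∎

A compact connected embedded submanifold is *taut* if every $f_a$ that is a Morse function has exactly $b_j(M;\mathbb Z_2)$ critical points of index $j$, for each $j$. Wiesendorf [Wie14, Theorem A] proved that this holds whenever all the $f_a$ are Morse–Bott.

**Theorem 4.2 (no spurious minima).** *Let $M\subset\mathbb E$ be compact, connected and embedded, and suppose that it has a cubic retraction. Then $M$ is taut. For every $a$, each critical point of $f_a$ with positive semidefinite Hessian is a global minimizer.*

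*Proof.* Tautness follows from Lemma 4.1 and Wiesendorf's theorem. The second assertion is a standard consequence. Let $v$ be such a critical point, and put $a_t=(1-t)v+ta$. Up to a constant, $f_{a_t}=(1-t)f_v+tf_a$, so $v$ is a nondegenerate local minimum of $f_{a_t}$ for $0<t<1$.

If $v$ were not a global minimizer of $f_a$, it would not be one of $f_{a_t}$ for $t$ near 1. A small generic perturbation of $a_t$ would then give a Morse function with two local minima, although $b_0=1$. ∎

### 4.2 Local convergence

Nondegenerate local minima attract RTR-tCG [ABG04, Theorem 4.4]. The usual argument shows that the method inherits the order of the Newton map.

**Theorem 4.3 (order of RTR-tCG).** *Let $v$ be a nondegenerate local minimum of $f$ at which the Newton map has order $q$. Every RTR-tCG sequence converging to $v$ satisfies*
$$\operatorname{dist}(x_{k+1},\mathcal N_f(x_k))=O\big(\operatorname{dist}(x_k,v)^{\theta+1}\big),$$
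*and so converges with order at least $\min(\theta+1,q)$. In particular, a cubic retraction and $\theta\ge2$ give cubic convergence to the nondegenerate local minima of every $f_a$.*

*Proof.* Let $g_k$ be the gradient, $\eta_k$ the step and $\Delta_k$ the radius. For large $k$ the model Hessians are bounded and uniformly positive definite. As the model decreases, $\|\eta_k\|=O(\|g_k\|)$. The Cauchy decrease condition bounds the model decrease from below by
$$c\|g_k\|\min(\Delta_k,\|g_k\|)\ge c'\|\eta_k\|^2,$$
whereas the model error is $O(\|\eta_k\|^3)$. The ratio of actual to predicted decrease thus tends to 1.

Eventually, then, all steps are accepted, the radius no longer decreases, and $\|\eta_k\|<\Delta_k$. The inner iteration must stop by (9), which gives $\|\eta_k-\eta_f(x_k)\|=O(\|g_k\|^{\theta+1})$. ∎

We turn to the upper limit on the rate.

**Theorem 4.4 (the cubic barrier).** *Let $M$ be compact and connected, and let $\iota:M\to\mathbb E$ be an immersion. The following are equivalent.*

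1. *Some retraction has rate 4.*
2. *Up to a translation, $\iota$ is a covering map onto a product of round spheres lying in mutually orthogonal subspaces.*
3. *For some retraction, $\mathcal N_{f_a}\equiv v$ near every nondegenerate local minimum $v$ of every $f_a$.*

The proof requires two lemmas. In both, $M$ is compact, $R$ has rate 4, and $f\in F_v$. We write $h=\langle H\cdot,\cdot\rangle$ for the Hessian of $f$, and $K=\ker H$. Degenerate Hessians are allowed in (4), and they are the ones we exploit.

**Lemma 4.5.** *If $Y\in K$ and $HZ=\lambda Z$ with $\lambda\neq0$, then $\langle C(Y,Y,Z),Z\rangle=0$.*

*Proof.* Put
$$b=\langle C(Y,Y,Z),Z\rangle=\langle C(Y,Z,Y),Z\rangle,\qquad b'=\langle C(Z,Y,Y),Z\rangle .$$
Apply (4) with $u=Y+sZ$ and last argument $Y$. The right side vanishes, so $s\lambda\langle Z,C(u,u,Y)\rangle=0$ for all $s$. The coefficient of $s^2$ gives $b+b'=0$.

Next, the Ricci identity for $\nabla^2f$ reads
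$$\nabla^4f(Z,Y,Y,Z)-\nabla^4f(Y,Z,Y,Z)=-h(\mathcal R(Z,Y)Y,Z)-h(Y,\mathcal R(Z,Y)Z).$$
By (5), the left side is $\lambda b$. Applying (2) to $\iota$ gives $-\mathcal R(Z,Y)Y=C(Z,Y,Y)-C(Y,Z,Y)$, so the right side is $\lambda(b'-b)$. Thus $b'=2b$, and hence $b=0$. ∎

**Lemma 4.6.** *If $Y\in K$, and $Z\in T_vM$ is orthogonal to $K$, then $B(Y,Z)\in K$.*

*Proof.* We use induction on the number of negative eigenvalues of $H$, for all $v$ and $f$ simultaneously. We may assume $K\ne0$. Let $\Sigma$ be the component of the critical set that contains $v$. By Lemma 4.1, it is a compact connected manifold with tangent bundle $K$, and $h$ is parallel along it. In particular, $K$ is parallel along $\Sigma$ and $h$ has constant signature there. Write
$$TM|_\Sigma=K\oplus T^+\oplus T^-$$
according to the signs of the eigenvalues of $H$.

*Step 1: the bundles $K\oplus T^\pm$ are parallel along $\Sigma$.* This is clear if $T^-=0$, which covers the base case. Otherwise, fix $x\in\Sigma$ and $Y\in K_x$. Let $Z$ and $Z'$ be sections of $T^-$ and $T^+$ whose values at $x$ are eigenvectors, with eigenvalues $\lambda<0<\lambda'$.

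The operator $H-\lambda I$ is the Hessian at $x$ of $f-\frac\lambda2\|\iota-\iota(x)\|^2\in F_x$, and it has fewer negative eigenvalues than $H$. By induction, $B(Z,Z')$ lies in $\ker(H-\lambda I)$, and so is orthogonal to $Y$. Then (6) gives
$$\langle B(Y,Z),Z'\rangle+\langle Z,B(Y,Z')\rangle=0 .$$
Differentiating $\langle Z,Z'\rangle=0$ and $h(Z,Z')=0$ along $Y$, we obtain
$$\langle\nabla_YZ,Z'\rangle+\langle Z,\nabla_YZ'\rangle=0,\qquad\lambda'\langle\nabla_YZ,Z'\rangle+\lambda\langle Z,\nabla_YZ'\rangle=0 .$$
Both inner products therefore vanish. They are tensorial in $Z$ and $Z'$, so the claim follows. Consequently the form $|h|=\langle|H|\cdot,\cdot\rangle$ is parallel along $\Sigma$.

*Step 2: a subharmonic function.* Define the smooth function
$$\varphi=\sum_{\lambda\neq0}\frac1{|\lambda|}\quad\text{on }\Sigma,$$
where the sum runs over the nonzero eigenvalues of $H$, with multiplicity. At $x\in\Sigma$, choose an orthonormal basis $(Y_\beta)$ of $K$, and a basis $(Z_\alpha)$ of $T^+\oplus T^-$ that consists of eigenvectors and is orthonormal for $|h|$.

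For $Y\in K_x$, transport all these vectors in parallel along $\exp_xtY$. The $Y_\beta$ remain a basis of $K$, and the $Z_\alpha$ remain $|h|$-orthonormal. Hence, with $P_K$ the orthogonal projector of $\mathbb E$ onto $K$,
$$\varphi(\exp_xtY)=\sum_\alpha\big(\|Z_\alpha(t)\|^2-\|P_KZ_\alpha(t)\|^2\big).$$

As curves in $\mathbb E$, the transported vectors satisfy $Z_\alpha'(0)=B(Y,Z_\alpha)$ and $Z_\alpha''(0)=C(Y,Y,Z_\alpha)$. Lemma 4.5 gives
$$(\|Z_\alpha\|^2)''(0)=2\|B(Y,Z_\alpha)\|^2 .$$
The function $\langle Z_\alpha,Y_\beta\rangle$ vanishes at $t=0$. By (6), its derivative there is
$$\langle B(Y,Z_\alpha),Y_\beta\rangle+\langle Z_\alpha,B(Y,Y_\beta)\rangle=-\langle B(Y_\beta,Z_\alpha),Y\rangle .$$
Since the Gram matrix of the $Y_\beta(t)$ is $I+O(t)$, it follows that
$$(\|P_KZ_\alpha\|^2)''(0)=2\sum_\beta\langle B(Y_\beta,Z_\alpha),Y\rangle^2 .$$
Letting $Y$ run through the basis $(Y_\beta)$ and summing, we find
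$$\sum_\beta\frac{d^2}{dt^2}\Big|_{t=0}\varphi(\exp_xtY_\beta)=2\sum_{\alpha,\beta}\|(I-P_K)B(Y_\beta,Z_\alpha)\|^2\ \ge0 .\tag{10}$$

The operator on the left is the Laplace–Beltrami operator of $\Sigma$ plus a smooth first-order term. By Hopf's strong maximum principle [GT01, Theorem 3.5], a subsolution of such an operator on a compact connected manifold is constant. So the right side of (10) vanishes, which proves the lemma. ∎

*Proof of Theorem 4.4.* Assume statement 1. If $S$ is a shape operator at $x$, then every $S-\lambda I$ is the Hessian of an element of $F_x$. For distinct eigenspaces $D,D'$ of $S$, Lemma 4.6 therefore gives
$$B(D,D')\subset D\cap D'=0 .$$
In particular $\mathrm{II}(D,D')=0$. Hence all shape operators commute, and (8) holds at each point.

A generic shape operator has the $D_i$ as its eigenspaces, so $B(D_i,D_j)=0$ for $i\ne j$. By (6), $\Gamma(D_i,D_i)\subset D_i$. Thus
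$$\mathrm{II}(u,\Gamma(u,u))=\sum_i\langle u_i,\Gamma(u_i,u_i)\rangle\nu_i=0,$$
and (3) yields $\bar\nabla\mathrm{II}=0$.

The remaining step is classical [Wal73]; we recall the argument. The normal bundle is flat and $\mathrm{II}$ is parallel. On the universal cover of $M$, the $D_i$ and $\nu_i$ are therefore parallel for the Riemannian connections. Planes spanned by vectors from different $D_i$ have zero curvature, so the Gauss equation gives $\langle\nu_i,\nu_j\rangle=0$ for $i\neq j$. No $\nu_i$ vanishes, since otherwise the compact set $\iota(M)$ would contain a line.

Now $\partial_u\nu_i=-\|\nu_i\|^2u_i$. It follows that the mutually orthogonal spaces $D_i\oplus\mathbb R\nu_i$ are constant, and so is the point $\iota+\sum_i\nu_i/\|\nu_i\|^2$. Thus $\iota$ is a local diffeomorphism into a product of spheres of radii $1/\|\nu_i\|$. By compactness it is a covering, which is statement 2.

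Assume statement 2. Use radial projection in each factor, lifted through the covering. The problem then decouples. On a sphere of radius $r$ about the origin, with $a$ projected onto its span, the model gives $x+\eta_{f_a}(x)=r^2a/\langle a,x\rangle$. For $x$ near the minimizer $ra/\|a\|$, this point projects onto the minimizer. So statement 3 holds, and it clearly implies statement 1. ∎

## 5 Practical examples

### 5.1 Symmetric eigenvalue decomposition

Let $N=\operatorname{diag}(\mu_1,\dots,\mu_n)$ have distinct entries, and consider $f(Q)=\operatorname{trace}(Q^TAQN)$ on $O_n$. Then $f=\langle A,\iota\rangle$, where $\iota(Q)=QNQ^T$ is a finite covering of an orbit as in Section 3. The minima are nondegenerate when $A$ has simple spectrum.

At a minimum with $Q^TAQ=\operatorname{diag}(\lambda_i)$, the cubic term of $f(Qe^\Omega)$ is
$$\sum_{i<j<l}\Omega_{ij}\Omega_{jl}\Omega_{li}\,\big[\lambda_i(\mu_j-\mu_l)+\lambda_j(\mu_l-\mu_i)+\lambda_l(\mu_i-\mu_j)\big].$$
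Hence the exponential, and all its second-order approximations, give order three only if the points $(\mu_i,\lambda_i)$ are collinear.

The retraction (7) is $R_Q(Q\Omega)=Qe^{\Omega+W}$, with $W_{ii}=0$ and
$$W_{ij}=\frac1{6(\mu_i-\mu_j)}\sum_l(\mu_i+\mu_j-2\mu_l)\,\Omega_{il}\Omega_{lj}.\tag{11}$$
One matrix product suffices to form $W$, because $[\Omega,[\Omega,N]]=P+P^T$ with $P=\Omega[\Omega,N]$.

Let $\hat A=Q^TAQ$, and let $\tilde A$ be $\hat A$ with its off-diagonal entries multiplied by $2/3$. The quadratic term of the pullback is
$$\big\langle\hat A,\ LW+\tfrac12[\Omega,[\Omega,N]]\big\rangle=\tfrac12\big\langle\tilde A,[\Omega,[\Omega,N]]\big\rangle .$$
In the metric $\operatorname{trace}(\Omega_1^T\Omega_2)$, we therefore have
$$\operatorname{grad}f(Q)=Q[\hat A,N],\qquad\operatorname{Hess}\hat f_Q(0)[Q\Omega]=\tfrac12Q\big([[\tilde A,\Omega],N]+[[N,\Omega],\tilde A]\big).$$
These are the expressions of [ABG04, Section 5.1], with $\tilde A$ in place of $\hat A$ in the Hessian. An inner iteration costs the same as before. With $\theta=2$, local convergence is cubic for every $A$ with simple spectrum.

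For $n\ge3$, no retraction has rate 4. Otherwise, by Theorem 4.4, the orbit of $N$ under $SO_n$ would be a product of spheres. Being connected, $SO_n$ would preserve the subspace spanned by each factor. It acts irreducibly on traceless symmetric matrices, so the orbit would be a single sphere of dimension $n(n+1)/2-2$. This exceeds $\dim SO_n$.

### 5.2 Singular value decomposition

Let $A\in\mathbb R^{n\times p}$ with $n>p$, and let $N=[\operatorname{diag}(\mu_1,\dots,\mu_p)\,|\,0]$ with $\mu_1<\dots<\mu_p<0$. The cost is
$$f(U,V)=\operatorname{trace}(U^TAVN)=\langle A,UN^TV^T\rangle .$$
It ignores the last $n-p$ columns of $U$, so we work on the orbit $\{UN^TV^T\}$. There the minimum is nondegenerate when the singular values of $A$ are distinct and nonzero.

Theorem 3.1 applies to the block diagonal group $G=O_n\times O_p$, acting on symmetric matrices with zero diagonal blocks. A step is a pair $(\Omega_U,\Omega_V)$ of skew-symmetric matrices in which the trailing $(n-p)\times(n-p)$ block of $\Omega_U$ is zero. Put
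$$Z=\Omega_U^2N^T-2\Omega_UN^T\Omega_V+N^T\Omega_V^2 .$$
The cubic retraction is $(Ue^{\Omega_U+W_U},Ve^{\Omega_V+W_V})$, where, for distinct $i,j\le p$,
$$(W_U)_{ij}=\frac{\mu_jZ_{ij}+\mu_iZ_{ji}}{6(\mu_i^2-\mu_j^2)},\qquad(W_V)_{ij}=\frac{\mu_iZ_{ij}+\mu_jZ_{ji}}{6(\mu_i^2-\mu_j^2)}.$$
For $j\le p<i$ we have $(W_U)_{ij}=-(W_U)_{ji}=-Z_{ij}/(6\mu_j)$, and all other entries vanish.

For $p\geq2$, rate 4 is again impossible. The group $SO_n\times SO_p$ acts irreducibly on $\mathbb R^{n\times p}$, and the orbit has codimension $p$, so it is not a product of spheres.

### 5.3 Extreme eigenspaces and eigenpairs

If $N$ has repeated diagonal entries, (11) holds with $\Omega_{ij}=W_{ij}=0$ whenever $\mu_i=\mu_j$. Take $\mu_1>\dots>\mu_p>0$ and set the remaining entries to zero. This gives a cubic method for the $p$ leftmost eigenpairs, provided that their eigenvalues are simple.

If $N$ is a projector, then $W=0$, and we recover the known cubic convergence for the Rayleigh quotient. The argument of Section 5.1 shows that this rate is optimal: for $n\ge3$ and $0<p<n$, no retraction on the Grassmann manifold gives order four for all $A$.

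### 5.4 Other examples

By Theorems 3.2 and 4.4, the best rate is 2 for a simple closed plane curve other than a circle. It is 3 for a circular torus of revolution in $\mathbb R^3$.

The next example shows that Theorem 4.4 fails without compactness. Consider the hypersurface of $\mathbb R^4$ given by
$$\iota(w,s)=(r(s)w,\ \sin s),\qquad r=2+\cos s,\quad w\in S^2,\quad s\text{ near }\pi .$$
Let $Y=\partial_s\iota$, and let $X,X',X''$ be tangent to the spheres $s=\text{const}$. Complex numbers act on these vectors through $\mathrm iX=w\times X$. Near $s=\pi$ there is a smooth complex function $\zeta(s)$ with
$$\operatorname{Re}\zeta=\frac{r'}{2r},\qquad|\zeta|^2=\frac{r''}{2r}.$$
Define $\nabla=\partial-B$, where $B$ is the symmetric tensor given by
$$B(X,X')=-\langle X,X'\rangle\,(w,0)/r,\qquad B(X,Y)=\zeta X,\qquad B(Y,Y)=\partial_s^2\iota .$$
Identity (6) holds. On each sphere, $\nabla$ is the Levi-Civita connection. Moreover $\nabla_XY=\bar\zeta X$ and $\nabla_YY=0$, and $\nabla_YX=-\zeta X$ when $X$ is constant along meridians. Hence
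$$\begin{gathered}
C(X,X',X'')=-\langle X',X''\rangle X/r^2,\qquad C(Y,Y,Y)=-Y,\qquad C(Y,X,X')=C(X,X',Y)=0,\\
C(X,Y,Y)=(r''/r-2|\zeta|^2)X=0,\qquad C(Y,X,Y)=(\zeta'+\zeta^2)X .
\end{gathered}$$
So $C$ is tangent-valued, and (3) holds.

Since $\operatorname{Re}(\zeta'+\zeta^2)=0$, every $u=X+tY$ satisfies
$$\langle X,C(u,u,Y)\rangle=\langle Y,C(u,u,X')\rangle=0 .$$
The Hessians of elements of $F_v$ are combinations of the identity and the projector onto $Y$. Thus (4) holds when $\psi$ is defined by $3\langle\psi(u),Z\rangle=\langle u,C(u,u,Z)\rangle$. The retraction $\exp_x(\eta+\psi_x(\eta))$ has rate 4, although $\mathrm{II}$ is not parallel.

No retraction terminates in one step on this hypersurface. Otherwise, by Baire's theorem, the Newton step from one fixed $x$ would be exact for all $a=(y,z)$ in some open set near $M$. The Newton vector $\eta(a)$ is a rational function of $a$. On that set its derivative would have rank 3 and would annihilate the normal direction $a-2(y/\|y\|,0)$. Since $\|y\|$ is not a rational function, $\mathrm D\eta(a)$ would annihilate both $a$ and $(y,0)$. This contradicts rank 3 wherever $z\neq0$.

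## 6 Conclusion

A retraction that ignores the data can converge faster than the exponential map. For the eigenvalue problem with $n\ge3$ and the singular value problem with $n>p\ge2$, an explicit quadratic correction gives order three at nondegenerate minima, and no retraction used with its Taylor model gives order four for all data. Among compact connected manifolds, only products of spheres and their coverings escape this barrier for nearest-point problems.

We have not determined whether every taut submanifold has a cubic retraction. The results are also asymptotic: the effect of the correction on running time has not been tested numerically.
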